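# Policy Comparison Under Confounding with Binomial Scores: Regret Bounds Improve to the Square of the Cutoff and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit that compares a new policy with a confounded status quo sees outcomes only for the cases the status quo selected. The worst-case regret interval of Guerdan et al. [2023] therefore leaves every rejected outcome unknown. We determine how far this interval can be narrowed when the status quo thresholds a recorded score at $\theta m$, and the score is binomial with $m$ trials given a latent priority. Selecting the top of a cohort of i.i.d. applicants is an example, with rejection rate about $\theta$. The strength of confounding is unrestricted. We assume independent records, a deterministic new policy and a positivity condition, and let $m\to\infty$. The sharp interval for false negative rate regret converges to the interval we would have if outcomes were known at all priorities above $\theta^2$. With $n=e^{(c+o(1))m}$ records, the best uniformly valid confidence interval reaches down to a priority $\beta(c)$, which we characterize by an obstacle problem. The curve $\beta$ is continuous, starts at $\theta$, and equals $\theta^2$ exactly when $c$ is at least an explicit constant.

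## 1 Introduction

Before an algorithm replaces an existing decision process, a regulator may ask for evidence that it makes fewer mistakes. That evidence usually comes from records of the existing process, which omit both its side information and the outcomes of the cases it rejected. Guerdan et al. [2023] bound the difference in error rates, or *regret*, in this setting. Their one step interval cancels uncertainty shared by the two policies. Yet without an instrument or a sensitivity assumption, it can never certify a lower false negative rate (FNR), since the status quo may have missed nobody.

Many decision processes record more than a decision. A selection committee, for instance, ranks its shortlist. In this work, we ask how much this extra column is worth when the ranking may depend on side information in any way. For cohorts of i.i.d. applicants, with one record audited per cohort, the answer is that it squares the rejection rate. If 70% of each cohort is rejected, the unresolved share of the population tends to 49% as cohorts grow. No amount of data reduces that limit, and reaching it takes exponentially many records.

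We make three contributions, each for large $m$ and under the assumptions of § 2:

- We find the limit of the sharp regret interval (§ 3.1). The threshold $\theta^2$ comes from Lorentz's theorem on incomplete polynomials.
- We find the limiting optimal confidence interval at every exponential sample size (§ 3.2). The upper and lower bounds match at each population, and we give in closed form the exponent needed to reach $\theta^2$. This is our main result.
- We give an example in which the score and one step cancellation together certify an improvement, while neither does so alone (§ 4).

## 2 Problem formulation

Let $X\in\mathbb R^d$ be covariates, $Y(1)\in\{0,1\}$ the outcome under selection, and $T=\pi(X)$ the action of a fixed deterministic policy. Let $U\in[0,1]$ be the unobserved priority that the status quo gives a case. A *population* $Q$ is any joint law of $(X,U,Y(1))$ with $Q(Y(1)=1)>0$. Fix $\theta\in(0,1)$ and put $s=\lceil\theta m\rceil$.

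**Assumption 1 (Binomial score).** Given $(X,U,Y(1))$, the score $S$ is $\mathrm{Bin}(m,U)$, and the status quo action is $D=1\{S\ge s\}$. The auditor observes $n$ independent copies of the record $(X,T,S,D,D\cdot Y(1))$.

Write $v_{td}=p(T=t,D=d,Y(1)=1)$. As in Guerdan et al. [2023], the FNR regret is

$$R_m(Q)=p(T=0\mid Y(1)=1)-p(D=0\mid Y(1)=1)=\rho(v):=\frac{v_{01}-v_{10}}{v_{00}+v_{10}+v_{01}+v_{11}}.$$

A confidence interval $\hat C$ is *honest* if it covers $R_m(Q)$ with probability at least $1-\alpha$ for every population $Q$. We measure its performance at populations satisfying the following condition, which we call *positive*.

**Assumption 2 (Positivity).** Given $X=x$, the priority has a density $f(u\mid x)$. For almost all $x$ and Lebesgue-almost all $u\in[0,1]$, we have $f(u\mid x)>0$ and $0<\mu(x,u)<1$, where $\mu(x,u)=Q(Y(1)=1\mid X=x,U=u)$.

Our benchmarks are indexed by a *depth* $b\in[0,\theta]$. As $m\to\infty$, the cells $v_{t1}$ tend to $v^\infty_{t1}=Q(T=t,Y(1)=1,U>\theta)$. Define

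$$\underline v_{t0}(b)=Q(T=t,Y(1)=1,b<U\le\theta),\qquad \overline v_{t0}(b)=\underline v_{t0}(b)+Q(T=t,U\le b).$$

Let $H_Q(b)$ be the range of $\rho$ when $v_{t1}=v_{t1}^\infty$ and $v_{t0}\in[\underline v_{t0}(b),\overline v_{t0}(b)]$. This is the one step interval of an auditor who knows outcomes at all priorities above $b$. In particular, $H_Q(\theta)$ is the limit of the worst-case one step interval.

The function $\rho$ strictly decreases in $v_{10}$. So if $Q$ is positive and $Q(T=1)>0$, both endpoints of $H_Q(b)$ move strictly inward as $b$ decreases.

### 2.1 Framework examples

- **Ranking under a capacity constraint.** A cohort has $m+1$ i.i.d. applicants. The status quo orders them by an arbitrary, continuously distributed index of their covariates and side information, and takes the top $m+1-s$. Let $U$ be the population quantile of a case's index and $S$ the number of competitors it beats. Assumption 1 then holds automatically if one case is sampled from each cohort. Here $U$ is uniform, so depth $b$ leaves a share $b$ of the population unresolved.
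- **Committee votes.** Each case goes to $m$ reviewers drawn independently from a large pool and needs $s$ approvals. Here $U$ is the fraction of the pool that would approve it.
- **Test scores.** Eligibility requires $s$ correct answers to $m$ items drawn independently from an item bank.

## 3 Methodology

The auditor can reweight selected cases by their scores. Call $a\in\mathbb R^{m+1}$ a *weight vector* if $a_j=0$ for $j<s$, and put

$$P_a(u)=\mathbb E[a_S\mid U=u]=\sum_j a_jB_j(u),\qquad B_j(u)=\binom mj u^j(1-u)^{m-j}.$$

The $P_a$ are exactly the real polynomials of degree at most $m$ that vanish to order at least $s$ at zero. Reaching depth $b$ requires $P_a\approx1$ above $b$, with $P_a$ under control elsewhere. Sampling error further limits the weights to size about $\sqrt n$. All proofs are in Appendix A.1.

### 3.1 Asymptotic policy regret bounds

Let $\mathcal H_m(Q)$ be the sharp identified set: the values $R_m(Q')$ over all populations $Q'$ that give a record the same law as $Q$ does.

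**Theorem 3.1.** *Under Assumption 1, for every positive $Q$, the set $\mathcal H_m(Q)$ converges to $H_Q(\theta^2)$ in Hausdorff distance as $m\to\infty$.*

A case with fixed priority in $(0,\theta)$ is selected with positive but exponentially small probability, whichever side of $\theta^2$ it lies on. Only those above $\theta^2$ can be separated from the rest. The same depth applies within every subgroup defined by $X$.

### 3.2 Finite sample policy regret bounds

Let $\psi(z)=\log(|z|+|1-z|)$ for $z\in\mathbb C$. For $c\in[0,\infty]$, let $\mathcal V_c$ be the class of subharmonic functions $V$ on $\mathbb C$ satisfying:

1. $V\le0$ on $[0,1]$;
2. $V(z)\le\theta\log|z|+O(1)$ as $z\to0$, and $V(z)\le\log|z|+O(1)$ as $z\to\infty$;
3. $V\le\psi+c/2$ on $\mathbb C$.

Define

$$V_c=\sup_{V\in\mathcal V_c}V,\qquad \beta(c)=\min\{u\in[0,1]:V_c(u)=0\}.$$

Think of $V$ as $m^{-1}\log|P_a|$. Condition 2 encodes the cutoff and the degree. Condition 3 encodes the sample size, through the bound $|P_a(z)|\le\|a\|_\infty e^{m\psi(z)}$.

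Below, $A^\varepsilon$ is the $\varepsilon$-neighborhood of a set $A$.

**Theorem 3.2.** *Under Assumption 1, let $m,n\to\infty$ with $(\log n)/m\to c\in[0,\infty]$.*

*(a) There are honest intervals $\hat C$ such that, for every positive $Q$ and every $\varepsilon>0$,*
$$p\big(\hat C\subset H_Q(\beta(c))^\varepsilon\big)\to1.$$

*(b) For all honest intervals $\hat C$, every positive $Q$ and every $\varepsilon>0$,*
$$\liminf p\big(H_Q(\beta(c))\subset\hat C^{\,\varepsilon}\big)\ge1-2\alpha.$$

The interval in (a) needs scores only for selected cases. The bound in (b) holds even if the auditor knows the joint law of $(X,U)$.

The next result describes the curve. Put

$$\kappa(\theta)=\log(1+\xi)-\theta\log\frac{\xi+\theta}{\xi-\theta},\qquad \xi=\frac{1+\sqrt{1+8\theta^2}}2,$$

and let $\mathrm{KL}$ denote the Kullback–Leibler divergence between Bernoulli laws.

**Theorem 3.3.** *The function $\beta$ is continuous and nonincreasing, with $\beta(0)=\theta$ and $\theta^2\le\beta(c)<\theta$ for $c>0$. Moreover,*

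$$\beta(c)=\theta^2\iff c\ge2\kappa(\theta).$$

*For $b\in[\theta^2,\theta]$,*

$$2\,\mathrm{KL}(\theta\|b)\ \le\ \min\{c:\beta(c)\le b\}\ \le\ 2\kappa(\sqrt b)\,\frac{\theta-b}{\sqrt b-b}.\tag{1}$$

Thus a subexponential sample leaves the worst-case one step interval unimprovable in the limit, while every positive exponent gains depth. The critical exponent $2\kappa(\theta)$ is about $0.955$, $0.420$ and $0.215$ for $\theta=0.5$, $0.8$ and $0.9$.

**Corollary 3.4.** *In the setting of Theorem 3.2, consider level-$\alpha$ tests of $R_m\ge0$ over all populations, and let $Q$ be positive. If $\underline v_{10}(\beta(c))>v^\infty_{01}$, there is such a test whose power at $Q$ tends to one. If $\underline v_{10}(\beta(c))<v^\infty_{01}$, every such test has limiting power at most $\alpha$ at $Q$.*

## 4 Example

### 4.1 Data generating process

Take $\theta=1/2$. Let $X\sim\mathrm{Bern}(1/2)$ and $U\sim\mathrm{Unif}[0,1]$ be independent, with $\pi(x)=x$ and $\mu(x,u)=(3x+2u)/5$. Each policy selects half the population in the limit. The status quo uses informative side information but ignores an informative covariate. The limiting regret is $-0.2$.

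In units of $1/160$, we have $v^\infty_{11}=36$ and $v^\infty_{01}=12$. At depth $1/2$, both unobserved cells lie in $[0,40]$. At depth $1/4$, we have $v_{10}\in[15,35]$ and $v_{00}\in[3,23]$.

### 4.2 Results

The table shows the limiting intervals, rounded to three places. The two step interval bounds each policy's FNR separately and then subtracts.

| Depth | Two step | One step |
|---|---|---|
| $\theta$ (score ignored) | $[-0.489,\ 0.591]$ | $[-0.318,\ 0.250]$ |
| $\theta^2$ (score used) | $[-0.373,\ 0.134]$ | $[-0.267,\ -0.035]$ |

Only the last entry excludes zero. Its upper endpoint would change sign at depth $(\sqrt{13}-3)/2\approx0.303$. By (1) and Corollary 3.4, the improvement cannot be certified when $c\le0.16$ and can be certified when $c\ge0.70$.

## 5 Discussion

We have determined the limiting value of a recorded binomial score for policy comparison, at every exponential sample size. The results are asymptotic in $m$. For $0<c<2\kappa(\theta)$, we have a variational characterization and the bounds (1), but no closed form.

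Independence of the records matters for the lower bounds. Suppose the top two outcomes $Y_1,Y_2$ of each cohort can be linked, with $m\ge2$ and no covariates. Given the third highest priority $w$, the two outcomes in random order are independent Bernoulli variables with mean $\bar\mu(w)=(1-w)^{-1}\int_w^1\mu$. Therefore

$$\mathbb E[Y_1Y_2]-\big(\mathbb E[Y_1+Y_2]/2\big)^2=\operatorname{Var}\bar\mu(w).$$

This vanishes only when $\mu$ is constant, so a constant $\mu$ is point identified in that design. The general limit for linked cohorts remains open.

## 6 Related work

Guerdan et al. [2023] introduce the one step interval, improving on differences of the policy-specific bounds of Rambachan et al. [2022]. Guerdan et al. [2024] add estimators and treat sensitivity models, instruments and proxies through pointwise bounds on the missing outcomes. Other work on selective labels uses variation among decision-makers [Lakkaraju et al., 2017, Chen et al., 2023]. Our score is not an instrument, because it depends on the confounder, and we use no sensitivity parameter.

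The closest statistical work is Eckles et al. [2020]. They use known noise in a running variable, including binomial noise, to construct weights that balance a latent confounder. Our reweighting follows their idea. They observe that binomial noise permits only partial identification. We determine, for large $m$, which priorities can be reached and how many records each depth requires.

The threshold $\theta^2$ is classical in approximation theory. Lorentz [1977] showed that uniformly bounded polynomials of degree $m$ with a zero of order $\theta m$ at the origin tend to zero on $[0,\theta^2)$. Saff and Varga [1978] and von Golitschek [1980] proved the matching approximation theorem. The function $V^*$ below belongs to this theory [Saff and Totik, 1997], and Theorem 3.1 is its statistical translation. Those theorems place no limit on coefficients. Theorems 3.2 and 3.3 solve the version with an exponential budget on the Bernstein coefficients. To our knowledge, neither the curve $\beta$ nor the threshold $2\kappa(\theta)$ was known.

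Combining an extremal envelope with Hörmander's estimate is a standard method, used for example by Berman [2009]. The duality between linear estimators and indistinguishable pairs follows Donoho [1994] and Low [1997]. Polyanskiy et al. [2017] combine that duality with complex analysis for population recovery.

## A Appendix

### A.1 Omitted results and proofs

We use basic facts on subharmonic functions from Ransford [1995]: the maximum principle, removal of isolated points near which a function is bounded above, regularized suprema, Poisson modification, and the Riesz decomposition. We also use two cited inequalities.

**Hörmander's estimate** [Hörmander, 1990, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial h=g$ has a solution with
$$\int|h|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

**Remez's inequality** [Borwein and Erdélyi, 1995, § 5.1]. If a polynomial of degree at most $m$ is bounded by $1$ in absolute value on a subset of $[0,1]$ of measure $1-\delta$, it is bounded by $\big((1+\sqrt\delta)/(1-\sqrt\delta)\big)^m$ on $[0,1]$.

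#### The depth curve

In this part, $x=x(z)=\sqrt{(\theta^2-z)/(1-z)}$. This maps the complement of $[\theta^2,1]$ in the Riemann sphere conformally onto $\operatorname{Re}x>0$, with $x(0)=\theta$ and $x(\infty)=1$. Define

$$V^*(z)=\log\left|\frac{1+x}{1-x}\right|-\theta\log\left|\frac{\theta+x}{\theta-x}\right|,$$

and extend it continuously by zero on $[\theta^2,1]$.

**Lemma A.1.**

*(a) $V^*<0$ on $[0,\theta^2)$. Near each compact subset of $(\theta^2,1)$, we have $V^*(z)\ge\gamma|\operatorname{Im}z|$ for some $\gamma>0$.*

*(b) $V^*\in\mathcal V_\infty$, and $V\le V^*$ for all $V\in\mathcal V_\infty$.*

*(c) The maximum of $V^*-\psi$ is $\kappa(\theta)$, attained where $x=\xi$.*

*Proof.* (a) On $(0,\theta^2)$ we have $0<x<\theta$ and $V^*=2\operatorname{artanh}x-2\theta\operatorname{artanh}(x/\theta)$, which is negative by strict convexity. Near a compact subset of $(\theta^2,1)$, write $x=\varepsilon+iy$. Then $\varepsilon\asymp|\operatorname{Im}z|$, $|y|\asymp1$, and

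$$V^*=\frac{2\varepsilon(1-\theta^2)y^2}{(1+y^2)(\theta^2+y^2)}+O(\varepsilon^2).$$

(b) The function $V^*$ is harmonic off $\{0\}\cup[\theta^2,1]$. It equals $\theta\log|z|+O(1)$ at $0$ and $\log|z|+O(1)$ at $\infty$. By (a), it has the sub-mean-value property on $(\theta^2,1)$, and the two endpoints are removable. Hence $V^*\in\mathcal V_\infty$.

For $V\in\mathcal V_\infty$, the difference $V-V^*$ extends subharmonically across $0$ and $\infty$. Its upper limit on $[\theta^2,1]$ is at most zero. The maximum principle gives $V\le V^*$.

(c) Differentiation gives $2\partial V^*=x/z$, so off $[0,1]$,

$$z(z-1)(2\partial V^*)^2=1-\theta^2/z,\qquad z(z-1)(2\partial\psi)^2=1-e^{-2\psi}.$$

The function $V^*-\psi$ is nonpositive on $[0,1]$. It is positive just off $(\theta^2,1)$, where $\psi=O(|\operatorname{Im}z|^2)$. At infinity it equals a constant plus $\frac{\theta^2}2\operatorname{Re}(1/z)+O(|z|^{-2})$. Its maximum is therefore attained at a finite critical point off $[0,1]$.

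At that point $z=\theta^2e^{2\psi(z)}>0$. Hence $z>1$ and $z=\theta^2(2z-1)^2$. Since $\xi^2-\xi=2\theta^2$, the unique such root is $z=\xi/(2\xi-2)$. There $x=\xi$ and $\psi=-\log(\xi-1)$, and substitution gives $\kappa(\theta)$. ∎

**Lemma A.2.**

*(a) $V_c\in\mathcal V_c$. It is nondecreasing on $[0,1]$, and its zero set there is $[\beta(c),1]$, with $\theta^2\le\beta(c)\le\theta$.*

*(b) For $c>0$, $V_c$ is harmonic on $\Omega_c\setminus(\{0\}\cup[\beta(c),1])$. Here $\Omega_c=\{V^*<\psi+c/2\}$ is an open neighborhood of $[0,1]$.*

*Proof.* (a) Put

$$K_\theta(z)=\theta\log\frac{|z|}\theta+(1-\theta)\log\frac{|1-z|}{1-\theta}.$$

The weighted AM–GM inequality gives $K_\theta\le\psi$. Thus $K_\theta\in\mathcal V_0$, and $K_\theta(\theta)=0$. The upper semicontinuous regularization of $V_c$ is subharmonic and at most $\min(V^*,\psi+c/2)$. It therefore belongs to $\mathcal V_c$ and equals $V_c$.

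For $0<\lambda\le1$, convexity of $e^\psi$ and $e^{\psi(0)}=1\le e^{\psi(z)}$ give $\psi(\lambda z)\le\psi(z)$. So $z\mapsto V_c(\lambda z)$ belongs to $\mathcal V_c$, which proves monotonicity. The zero set is closed by upper semicontinuity. The bounds on $\beta(c)$ follow from $K_\theta\le V_c\le V^*$.

(b) About a point of $\Omega_c\setminus[0,1]$, choose a closed disc missing $[0,1]$ on which $\max V^*<\min\psi+c/2$. About a point of $(0,\beta(c))$, choose a closed disc missing $0$ on which $V_c<0$. In either case, the Poisson modification of $V_c$ on the disc lies in $\mathcal V_c$ and dominates $V_c$. It must equal $V_c$. ∎

We now prove Theorem 3.3.

*Proof.* The classes $\mathcal V_c$ increase with $c$, so $\beta$ is nonincreasing.

*Continuity.* For $c'<c<\infty$, subtracting a constant from $V_c$ shows that

$$0\le V_c-V_{c'}\le(c-c')/2\quad\text{off the origin}.\tag{2}$$

If $V_c(u)<0$, this remains true for slightly larger $c$. Hence $\beta$ is right-continuous.

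Suppose $b:=\lim_{c'\uparrow c}\beta(c')>\beta(c)$. By Lemma A.2(b), the $V_{c'}$ with $c/2\le c'<c$ are harmonic on a common neighborhood of $(0,b)$. By (2), so is $V_c$. It is then real analytic on $(0,b)$ and vanishes on $[\beta(c),b)$, so it vanishes on $(0,b)$. This contradicts $V_c\le V^*<0$ on $(0,\theta^2)$.

*The threshold.* If $c\ge2\kappa(\theta)$, then $V^*\in\mathcal V_c$ by Lemma A.1, so $\beta(c)=\theta^2$.

Now let $0<c<2\kappa(\theta)$ and suppose $\beta(c)=\theta^2$. As a function of $x$, the difference $F=V_c-V^*$ is subharmonic and nonpositive on the right half-plane. Condition 3 and Lemma A.1(c) give $F(\xi)<0$. Thus $F$ is bounded above by a negative constant on a small closed disc about $\xi>1$. The maximum principle outside that disc gives

$$F(x)\le-\delta\log\left|\frac{\xi+x}{\xi-x}\right|$$

for some $\delta>0$. Since $x(\theta^2-y)\ge\sqrt y$, it follows that $V_c(\theta^2-y)\le-2\delta\sqrt y/\xi$ for small $y>0$.

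On the other hand, Lemma A.2(b) lets us write $V_c(z)=\int\log|z-w|\,d\nu(w)+h(z)$ near $\theta^2$. Here $h$ is harmonic and $\nu\ge0$ is supported in $[\theta^2,1]$. The integral increases as $z$ moves left from $\theta^2$. Since $V_c(\theta^2)=0$, we obtain $V_c(\theta^2-y)\ge-Cy$, a contradiction.

*The lower bound in (1).* Consider

$$w\mapsto V_c\Big(\frac w{1+w}\Big)+\log|1+w|-\theta\log|w|.$$

This function is at most $c/2+\log(1+|w|)-\theta\log|w|$, and it extends subharmonically across $0$ and $-1$. Apply the maximum principle on $|w|\le\theta/(1-\theta)$ and evaluate at $w=u/(1-u)$. The result is

$$V_c(u)\le c/2-\mathrm{KL}(\theta\|u),\qquad 0<u\le\theta.$$

This proves the lower bound and shows that $\beta(0)=\theta$.

*The upper bound in (1).* Let $\lambda=(\theta-b)/(\sqrt b-b)\in[0,1]$. Write $V^*_{\sqrt b}$ for $V^*$ with parameter $\sqrt b$, and consider $\lambda V^*_{\sqrt b}+(1-\lambda)K_b$. It vanishes at $b$, is nonpositive on $[0,1]$, and is at most $\psi+\lambda\kappa(\sqrt b)$. Its logarithmic coefficient at zero is $\lambda\sqrt b+(1-\lambda)b=\theta$. It therefore belongs to $\mathcal V_{2\lambda\kappa(\sqrt b)}$, which proves the bound. Letting $b\uparrow\theta$ gives $\beta(c)<\theta$ for all $c>0$. ∎

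#### What weights can and cannot do

**Lemma A.3.** *Let $0<c_1<c_2<\infty$, and let $\chi$ be a smooth real function compactly supported in $(\beta(c_1),1)$. There are weight vectors with*

$$\sup_{[0,1]}|P_a-\chi|=O(m^{-1/2}),\qquad\|a\|_\infty=O(m\,e^{mc_2/2}).$$

*Proof.* Constants do not depend on $m$.

*Step 1: a weight that grows off the real axis.* By Lemma A.2(b), near the support of $\chi$ we can write $V_{c_1}$ as a harmonic function plus the logarithmic potential of a positive measure on the real axis. The harmonic part is even in $\operatorname{Im}z$, because $\mathcal V_{c_1}$ is invariant under conjugation. The potential increases with $|\operatorname{Im}z|$. Since $V_{c_1}$ vanishes on the real axis there, $V_{c_1}(u+iy)\ge-Cy^2$.

Choose $\varepsilon\in(0,1)$ with $2\varepsilon\kappa(\theta)\le c_2-c_1$, and set $W=(1-\varepsilon)V_{c_1}+\varepsilon V^*$. Then $W\le V^*$ and $W\le\psi+c_2/2$. By Lemma A.1(a), there are $\gamma,y_0>0$ such that

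$$W(u+iy)\ge\gamma|y|\qquad\text{for }u\in\operatorname{supp}\chi,\ |y|\le y_0.$$

*Step 2: an entire function.* Let $\omega$ be a smooth cutoff supported in $[-y_0,y_0]$ and equal to one near zero. Put

$$\tilde\chi(u+iy)=\omega(y)\big(\chi(u)+iy\chi'(u)-\tfrac12y^2\chi''(u)\big),$$

so that $|\bar\partial\tilde\chi|\le Cy^2$. Fix $M\ge3/(1-\theta)$. For $m>M+2$, apply Hörmander's estimate with

$$\varphi=2(m-M-2)W+2M\log|z|.$$

We obtain $h$ with $\bar\partial h=\bar\partial\tilde\chi$ and

$$\int|h|^2e^{-\varphi}(1+|z|^2)^{-2}\le C\int y^4e^{-2\gamma(m-M-2)|y|}\,dy=O(m^{-5}).\tag{3}$$

The function $P=\tilde\chi-h$ is entire. Near zero, $P=-h$ and $W\le\theta\log|z|+O(1)$. Finiteness of (3) forces the order of the zero of $P$ at the origin to exceed $\theta(m-M-2)+M-1\ge\theta m$. This order is therefore at least $s$.

*Step 3: pointwise bounds.* Averaging the Cauchy–Pompeiu formula over radii up to $r=m^{-2}$ gives

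$$|h(z)|\le C\big(r^{-1}\|h\|_{L^2(\{|\zeta-z|<r\})}+r\|\bar\partial\tilde\chi\|_\infty\big).\tag{4}$$

By the maximum principle, $V^*$ is at most the Green function of $\mathbb C\setminus[0,1]$ with pole at infinity. That function is $O(\operatorname{dist}(z,[0,1])^{1/2})$. Hence $\varphi\le C$ within distance $r$ of $[0,1]$. Now (3) and (4) give $|P-\chi|=O(m^{-1/2})$ on $[0,1]$.

Everywhere in the plane, $\varphi/2\le(m-2)\psi+mc_2/2$ and $1+|z|^2\le2e^{2\psi}$. Also, $\psi$ is Lipschitz. So (3) and (4) give

$$|P(z)|\le Ce^{m\psi(z)+mc_2/2}.\tag{5}$$

In particular, $P$ is a polynomial of degree at most $m$. Taking real parts of its coefficients preserves these bounds, so we may assume $P=P_a$ for a weight vector $a$.

*Step 4: coefficients.* By (5),

$$\Big|\sum_ja_j\binom mjw^j\Big|=\Big|(1+w)^mP_a\Big(\frac w{1+w}\Big)\Big|\le Ce^{mc_2/2}(1+|w|)^m.$$

Apply Cauchy's estimate together with $\inf_{r>0}(1+r)^mr^{-j}\le(m+1)\binom mj$. ∎

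**Lemma A.4.** *Let $(\log n)/m\to c$ and $0<b<\beta(c)$, and put $\eta=-V_c(b)/2\in(0,\infty)$. There is $\delta>0$ such that the following hold for large $m$, every measurable $E\subset[0,1]$ with $|E|\ge1-\delta$, and every weight vector $a$:*

$$\sup_{[0,1]}|P_a|\le e^{\eta m}\int_E|P_a|,\tag{6}$$

$$\sup_{[0,b]}|P_a|\le e^{-\eta m}\Big(\int_E|P_a|+\frac{\|a\|_\infty}{\sqrt n}\Big).\tag{7}$$

*If $c=\infty$, the last term in (7) can be omitted.*

*Proof.* By Markov's inequality, $|P_a|\le\delta^{-1}\int_E|P_a|$ on a set of measure at least $1-2\delta$. Remez's inequality gives (6) when $\delta$ is small and $m$ is large.

For (7), scale the bracket to one and put $V=m^{-1}\log|P_a|-\eta$. Condition 1 follows from (6). Condition 2 follows from the degree and from $s\ge\theta m$. For finite $c$, condition 3 holds for large $m$ because $|P_a|\le\sqrt n\,e^{m\psi}$. For $c=\infty$ it is vacuous. Thus $V\le V_c\le V_c(b)=-2\eta$ on $[0,b]$. ∎

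#### Indistinguishable populations

**Lemma A.5.** *Let $Q$ be positive, $(\log n)/m\to c$, $r^*\in H_Q(\beta(c))$ and $\varepsilon>0$. There are populations $Q_m$, with the same law of $(X,U)$ as $Q$, such that $|R_m(Q_m)-r^*|<\varepsilon$ for large $m$. The total variation distance between the laws of $n$ records under $Q_m$ and under $Q$ tends to zero. If $c=\infty$, these laws are equal for large $m$.*

*Proof.* Choose $b<\beta(c)$ and $q_0,q_1\in(0,1)$ so that the cells

$$v_{t1}=v^\infty_{t1},\qquad v_{t0}=\underline v_{t0}(b)+q_t\,Q(T=t,U\le b)\tag{8}$$

give a value of $\rho$ within $\varepsilon/2$ of $r^*$. Let $\mu_1(x,u)$ equal $q_{\pi(x)}$ for $u\le b$ and $\mu(x,u)$ otherwise. We will correct $\mu_1$ slightly to hide this change.

Take $\eta,\delta$ from Lemma A.4. For $\tau>0$, define

$$E_x=\{u:f(u\mid x)\min(\mu,1-\mu,\mu_1,1-\mu_1)\ge\tau\},\qquad G=\{x:|E_x|\ge1-\delta\}.$$

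By positivity, $Q(X\notin G)\to0$ as $\tau\downarrow0$.

For $x\in G$, the linear functional $a\mapsto\int f(u\mid x)(\mu_1-\mu)P_a\,du$ is at most $\sup_{[0,b]}|P_a|$ in absolute value. By (7) and the Hahn–Banach theorem, there are a function $g_x$ supported on $E_x$ and numbers $r_{x,j}$ such that

$$\int\big[f(u\mid x)(\mu_1-\mu)+g_x\big]B_j\,du=r_{x,j}\quad(j\ge s),$$

$$\|g_x\|_\infty\le e^{-\eta m},\qquad\sum_{j\ge s}|r_{x,j}|\le e^{-\eta m}/\sqrt n.$$

If $c=\infty$, we can take $r_{x,j}=0$. These constraints define a measurable subset of $G\times L^2[0,1]\times\mathbb R^{m-s+1}$ with nonempty sections. The von Neumann–Aumann selection theorem therefore gives a choice measurable in $x$, up to a null set.

Define $Q_m$ by replacing $\mu$ with $\mu_1+g_x/f$ for $x\in G$, and keeping $\mu$ otherwise. The new function takes values in $[0,1]$ once $e^{-\eta m}\le\tau$.

The law of $(X,S)$ is unchanged. Given $X=x\in G$ and $j\ge s$, the probabilities of $\{S=j,Y(1)=1\}$ and $\{S=j,Y(1)=0\}$ change by $r_{x,j}$ and $-r_{x,j}$. Under $Q$, by (6), each is at least

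$$\tau\int_{E_x}B_j\ge\frac{\tau e^{-\eta m}}{m+1}.$$

The $\chi^2$-divergence for one record is thus at most $2(m+1)e^{-\eta m}/(\tau n)=o(1/n)$. This proves the total variation claim.

Finally, $p(D=1\mid U=u)\to1\{u>\theta\}$ for $u\ne\theta$. So the cells under $Q_m$ differ from (8) by at most $Q(X\notin G)+o(1)$. Choose $\tau$ small and use the continuity of $\rho$. ∎

#### The regret bounds

We now prove Theorem 3.2.

*Proof.* (a) We first choose weight vectors, not depending on $Q$, such that

$$\|a\|_\infty=o(\sqrt n),\qquad\zeta_m:=\sup_{[0,1]}(P_a-1)_+\to0,\qquad P_a\to1_{(\beta(c),1)}\ \text{boundedly a.e.}\tag{9}$$

For $c=0$, take $a_j=1\{j\ge s\}$. For $c>0$, take finite $c_k\uparrow c$. Choose smooth $\chi_k$ with values in $[0,1]$, compactly supported in $(\beta(c_k),1)$ and converging pointwise to $1_{(\beta(c),1)}$. This is possible because $\beta(c_k)\to\beta(c)$. Apply Lemma A.3 to $\chi_k$ with exponents $c_k<c_{k+1}$, and let $k$ grow slowly enough with $m$.

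Since $a_S=0$ for rejected cases, the quantities

$$M_{ty}=\mathbb E\big[a_S1\{T=t,Y(1)=y\}\big]=\mathbb E\big[P_a(U)1\{T=t,Y(1)=y\}\big]$$

are means of observed variables. In every population, $M_{ty}\le p(T=t,Y(1)=y)+\zeta_m$. Consequently,

$$M_{t1}-v_{t1}-\zeta_m\ \le\ v_{t0}\ \le\ p(T=t)-M_{t0}-v_{t1}+\zeta_m.\tag{10}$$

These inequalities involve eight observable means: four $M_{ty}$, two $v_{t1}$ and two $p(T=t)$. Surround each sample mean by an interval of half-width

$$\max(1,\|a\|_\infty)\sqrt{2\log(16/\alpha)/n}.$$

By Hoeffding's inequality, all eight intervals cover with probability at least $1-\alpha$. Let $\hat C$ be the convex hull of the values $\rho(v)$, over nonzero $v\ge0$ satisfying (10) for some choice of means in these intervals. Then $\hat C$ is honest.

At a positive $Q$, (9) gives $M_{ty}\to Q(T=t,Y(1)=y,U>\beta(c))$. The two sides of (10) therefore converge to $\underline v_{t0}(\beta(c))$ and $\overline v_{t0}(\beta(c))$. The half-widths tend to zero, and the sampling errors tend to zero in probability. Since $v_{01}^\infty+v_{11}^\infty>0$, the function $\rho$ is continuous near the limiting rectangle. This proves (a).

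(b) Apply Lemma A.5 to each endpoint of $H_Q(\beta(c))$. Honesty under $Q_m$ and the total variation bound show that, under $Q$, the set $\hat C^{\,\varepsilon}$ contains that endpoint with probability at least $1-\alpha-o(1)$. Since $\hat C^{\,\varepsilon}$ is an interval, a union bound finishes the proof. ∎

We now prove Theorem 3.1.

*Proof.* Take the weights (9) for $c=\infty$, where $\beta(c)=\theta^2$. Any population with the same record law as $Q$ satisfies (10) with the same eight means. Hence $\mathcal H_m(Q)\subset H_Q(\theta^2)^\varepsilon$ for large $m$. Conversely, apply Lemma A.5 with $c=\infty$ to each point of a finite $\varepsilon$-net of $H_Q(\theta^2)$. This gives $H_Q(\theta^2)\subset\mathcal H_m(Q)^{2\varepsilon}$ for large $m$. ∎

We now prove Corollary 3.4.

*Proof.* The upper endpoint of $H_Q(\beta(c))$ has the sign of $v_{01}^\infty-\underline v_{10}(\beta(c))$. If it is negative, reject when the interval of Theorem 3.2(a) lies in $(-\infty,0)$. If it is positive, Lemma A.5 gives populations with positive regret whose sample laws approach that of $Q$ in total variation. ∎

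### A.2 Regret bounds on additional performance measures

The proofs control the four cells $v_{td}$ and use only the continuity of $\rho$. The populations in Lemma A.5 also preserve $p(T=t,D=d)$, and these probabilities are observable. Theorems 3.1 and 3.2 therefore hold, with the same curve $\beta$, for any function of the joint table of $(T,D,Y(1))$ that is continuous near the limiting set of tables. This includes regret in accuracy, false positive rate and, when $Q(T=1)>0$, positive predictive value.
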